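# Towards the Limits of Measuring Augmentation Concentration: A Sharp √2 Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Huang, Yi, Zhao and Jiang for contrastive self-supervised learning depends on a $(\sigma,\delta)$-measure of data augmentation, which they evaluate by an approximate clique computation on a sample. We determine how far this evaluation can be improved when $\delta$ may be enlarged by a factor $c$. For a fixed number of views, the threshold is $c=\sqrt2$, both statistically and computationally. Above it, $\sigma$ can be certified in polynomial time from a dimension-free number of samples, although the augmented distance has no triangle inequality. Below it, exponentially many samples are needed, and the problem is NP-hard already for two crops. Under the Unique Games Conjecture, the factor-two approximation of $1-\sigma$ used by Huang et al. is optimal for every $c<\sqrt2$. Under the same conjecture, the threshold persists without any augmentation, which closes the gap between $\sqrt{4/3}$ and $\sqrt2$ left by Afshani and Hatami for Euclidean sets of bounded diameter.

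## 1 Introduction

Contrastive self-supervised learning (SSL) learns about the downstream task through data augmentation. Huang et al. (2023) quantify this by the *augmented distance*, the smallest distance between a view of one sample and a view of another. An augmentation is a $(\sigma,\delta)$-augmentation if every class has a *main part* of relative mass at least $\sigma$ and augmented diameter at most $\delta$. They bound the downstream error by $1-\sigma$ plus an alignment term, under a divergence condition that becomes stricter as $\delta$ grows.

To apply this bound, or to compare augmentations by it, one has to know $(\sigma,\delta)$. Huang et al. join two samples when their augmented distance is at most $\delta$, and look for a large clique with the factor-two algorithm for vertex cover. This leaves two questions. Does a clique in the sample imply a main part in the population? Can a better clique be found efficiently?

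We allow a *slack* $c\ge1$: a procedure competes with the best main part of diameter $\delta$, but may certify one of diameter $c\delta$. In a metric space, slack 2 comes for free from a ball around one point. The augmented distance is not a metric, so it is not evident that any finite slack suffices. The thresholds turn out to be as follows.

| Family of augmentations | Dimension-free sample size | Polynomial time |
|---|---|---|
| At most $m$ views, $m\ge2$ fixed | $\sqrt2$ | $\sqrt2$, unless P = NP |
| Identity only | $\sqrt2$ | $\sqrt2$, under the Unique Games Conjecture (UGC) and P ≠ NP |
| All compact groups of linear isometries | $2$ | at most $2$, given the distances |
| All finite sets of transformations | no finite slack | no finite slack, unless P = NP |

Our contributions are: 1) a container theorem showing that a bounded number of its own points describe any main part, up to slack $\sqrt2+\varepsilon$; 2) a finite-sample, polynomial-time certificate for the $(\sigma,\delta)$ hypothesis; 3) sample lower bounds matching every statistical threshold in the table; 4) hardness results for every slack below $\sqrt2$.

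## Related Work

**Theory of Augmentations.** Later guarantees, such as those of Duan et al. (2024), adopt the $(\sigma,\delta)$-measure as a hypothesis. Saunshi et al. (2022) show that guarantees based only on the loss can be vacuous when augmentations do not overlap. We know of no earlier analysis of the cost of verifying concentration.

**Sets of Small Diameter.** The closest work is Afshani and Hatami (2008), which treats the computational problem without augmentation. They achieve slack $\sqrt2+\varepsilon$ and prove NP-hardness below $\sqrt{4/3}$, even if a size loss smaller than $95/94$ is allowed. We extend their guarantee to any fixed number of views. For their own problem, we raise the two constants to $\sqrt{3/2}$ and $17/16$, and we raise the slack to the optimal $\sqrt2$ under UGC. For the related problem of partitioning into three clusters of small diameter, Fleischmann et al. (2023) prove hardness within $1.304$, also using points on a sphere.

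Alon et al. (2003) test clusterability with slack 2 in any metric, and show that slack near 1 costs exponentially many samples in Euclidean space. Nearly orthogonal vectors are a familiar source of $\sqrt2$ barriers (Agarwal and Sharathkumar, 2010), and Theorem 3(a) adapts that example. Theorem 3(c) is in the spirit of lower bounds for testing intersecting families (Chen et al., 2024).

**Techniques.** Our container theorem combines the growth argument for enclosing balls (Bădoiu et al., 2002) with the branching argument for intersecting families (Erdős and Lovász, 1975). We use it as a sample compression scheme (Littlestone and Warmuth, 1986). Blais and Seth (2023) apply graph containers to clique testing. Our group example discretizes the parallel transport construction of Terng and Thorbergsson (1995); see also Zolotov (2019).

## 2 Problem Formulation

An augmentation $A$ is a set of Borel maps $\mathbb R^D\to\mathbb R^D$ containing the identity. The views of $x$ form the set $A(x)$, and
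$$d_A(x,y)=\min_{x'\in A(x),\,y'\in A(y)}\|x'-y'\|,\qquad \operatorname{diam}_A(S)=\sup_{x,y\in S}d_A(x,y).$$
When $|A|=m$, we write $x^1,\dots,x^m$ for the views of $x$. Two views already destroy the triangle inequality: for $A=\{\mathrm{id},\,x\mapsto x+1\}$ on the line, $d_A(0,1)=d_A(1,2)=0$ but $d_A(0,2)=1$.

Concentration is defined class by class, so let $P$ be the distribution of one class and put
$$\sigma_P(\delta)=\sup\{P(S): S\text{ Borel},\ \operatorname{diam}_A(S)\le\delta\}.$$
For a list $x_1,\dots,x_N$, with repetitions allowed, let $\omega(\delta)$ be the largest size of a sublist of augmented diameter at most $\delta$. Appendix A of Huang et al. approximates $\hat\sigma(\delta)=\omega(\delta)/N$. Their procedure returns a sublist of diameter at most $\delta$ that omits at most $2(N-\omega(\delta))$ samples.

**Definition 1 (Gap problem).** An instance of $\mathrm{Gap}_c$ consists of $N$ samples with their views, given in rational coordinates, a rational $\delta^2$, and an integer $s$. The task is to distinguish $\omega(\delta)\ge s$ from $\omega(c\delta)<s$.

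Our lower bounds use two simple augmentations.

- $\mathrm{Crop}_b$ acts on images $x=(\xi_1,\dots,\xi_b)$ made of $b$ patches of equal size. It consists of the identity and the $b$ maps $x\mapsto(\xi_i,0,\dots,0)$.
- $\mathrm{Mask}_D$ consists of the identity and the $D$ maps that keep one coordinate and set the others to zero.

We ask for the smallest $c$ at which concentration can be estimated and computed.

## 3 Estimation Guarantee for Concentration

The difficulty is that sets of small diameter form a very large family. We cover them by a much smaller family of slightly wider sets.

**Definition 2 (Container scheme).** A $(\kappa,c)$-container scheme at scale $\delta$ assigns a set $\mathcal C(\lambda)\subseteq\mathbb R^D$ to each $\lambda\in(\mathbb R^D\cup\{\bot\})^\kappa$, with $\{(\lambda,x):x\in\mathcal C(\lambda)\}$ Borel, such that:

1. $\operatorname{diam}_A(\mathcal C(\lambda))\le c\delta$ for every $\lambda$;
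2. every $S$ with $\operatorname{diam}_A(S)\le\delta$ lies in $\mathcal C(\lambda)$ for some $\lambda\in(S\cup\{\bot\})^\kappa$.

**Theorem 1.** *Let $|A|=m$, $\delta\ge0$ and $\varepsilon\in(0,1]$. In every dimension there is a $(\kappa,\sqrt2+\varepsilon)$-container scheme at scale $\delta$ with*
$$\kappa=(2m)^{O(m/\varepsilon^2)}.$$
*For fixed $m$ and rational $\varepsilon$, membership in a container is decidable in polynomial time from the views.*

All proofs are in the appendix. To see where the constant comes from, suppose that a view of $y$ is within $\delta$ of each point of a set whose smallest enclosing ball has radius $r$. That view is then within $\sqrt{\delta^2-r^2}$ of the center, and hence within $r+\sqrt{\delta^2-r^2}\le\sqrt2\,\delta$ of the whole ball. The proof builds boundedly many balls so that this argument applies to every pair in the container.

Given a scheme and a sample, enumerate the $(N+1)^\kappa$ containers defined by sample points. Let $\hat{\mathcal C}$ be one holding the most samples, and let $\tilde\sigma$ be the fraction it holds. Definition 2 gives
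$$\hat\sigma(\delta)\le\tilde\sigma\le\hat\sigma(c\delta).$$
Thus, for fixed $m$ and $c>\sqrt2$, we find in polynomial time a sublist of diameter at most $c\delta$ with *at least* $\omega(\delta)$ members. In particular, $\mathrm{Gap}_c$ is in P. The same container also generalizes.

**Theorem 2.** *Suppose that $A$ has a $(\kappa,c)$-container scheme at scale $\delta$. For $N$ independent samples from $P$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\sigma_P(\delta)-\Delta_N\le\hat\sigma(\delta)\le\tilde\sigma\le P(\hat{\mathcal C})+\Delta_N\le\sigma_P(c\delta)+\Delta_N,$$
*where*
$$\Delta_N=\frac\kappa N+\sqrt{\frac{\kappa\ln(N+1)+\ln(2/\zeta)}{2N}}.$$

Apply this to $N$ samples from each of $K$ classes, and intersect each container with its class. With probability at least $1-K\zeta$, an augmentation with $m$ views is a
$$\Big(\min_k\tilde\sigma_k-\Delta_N,\ (\sqrt2+\varepsilon)\delta\Big)\text{-augmentation},$$
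provided the first entry is positive. This certifies the concentration hypothesis of Huang et al. without reference to an encoder.

Theorem 2 also limits what can be gained by weakening that hypothesis from all pairs to almost all pairs. Write
$$\beta_P(\delta)=\mathbb P_{x,y\sim P}[d_A(x,y)>\delta],$$
where $x$ and $y$ are independent.

**Corollary 3.1.** *In the setting of Theorem 2, if $\beta_P(\delta)\le N^{-2}$, then $\sigma_P(c\delta)\ge1-\Delta_N$, with $\Delta_N$ evaluated at $\zeta=1/2$.*

For fixed $m$, ignoring a vanishing fraction of pairs therefore saves at most a factor $\sqrt2+o(1)$ in $\delta$. The example in Theorem 3(a) attains this factor.

### 3.1 Continuous Transformations and Groups

Huang et al. also allow a family $\{A_\theta:\theta\in[0,1]^n\}$ that is $M$-Lipschitz in $\theta$. Theorem 2 covers this model, as well as groups of any size.

**Lemma 3.2.** *(a) Suppose that $A$ consists of $m$ discrete transformations and such a family, and that $\delta>0$. Then $A$ has a container scheme with $c=(\sqrt2+\varepsilon)(1+\varepsilon)$, where $\kappa$ is as in Theorem 1 with $m+\lceil\sqrt nM/(\varepsilon\delta)\rceil^n$ in place of $m$.*

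*(b) Every compact group of linear isometries has a $(1,2)$-container scheme.*

## 4 Sample Lower Bounds Meet the Guarantee

We now show that smaller slack makes it impossible to tell perfect concentration from almost none.

**Definition 3 (Deceptive distribution).** A distribution $P$ is *$(N,\delta)$-deceptive* if the following holds for every randomized test on $N$ independent samples. If the test accepts with probability at least $2/3$ under every $Q$ with $\sigma_Q(\delta)=1$, then it accepts with probability greater than $1/2$ under $P$.

**Lemma 4.1.** *Every $P$ is $(N,\delta)$-deceptive for $N\le\frac16\beta_P(\delta)^{-1/4}$.*

**Theorem 3.** *In each case below there are $P$ and $\delta>0$ such that $\sigma_P(c\delta)\le s_0$, yet $P$ is $(N,\delta)$-deceptive for all $N\le N_0$.*

*(a) For $1\le c<\sqrt2$, take $A=\{\mathrm{id}\}$ on $\mathbb R^D$. With $\gamma=(2-c^2)/6$,*
$$s_0=e^{-\gamma^2D/2},\qquad N_0=\tfrac16e^{\gamma^2D/2}.$$

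*(b) For $1\le c<2$, there are $\gamma>0$ and an integer $T$ such that, for every $p\ge3$, some compact group of linear isometries of $\mathbb R^{Tp^2}$ has*
$$s_0=e^{-\gamma^2p/2},\qquad N_0=\tfrac16e^{\gamma^2p/2}.$$

*(c) For any $c\ge1$ and integers $q,D\ge2$, take $A=\mathrm{Mask}_D$. Then*
$$s_0=1/q,\qquad N_0=\tfrac16e^{D/(4q)}.$$

Parts (a) and (b) match Theorem 1 and Lemma 3.2(b). Part (c) shows that $2^{\Omega(m)}$ samples are needed at every slack. For fixed accuracy, confidence and $c>\sqrt2$, Theorem 2 needs $2^{O(m\log m)}$ samples, so its exponent is optimal up to a factor $\log m$.

Part (a) extends to every finite set of distinct linear isometries, such as flips and cyclic shifts. Choose a point whose views are all different. On a small ball around it, $d_A$ is the Euclidean distance, and the example can be scaled into that ball.

## 5 Computational Study of Concentration

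The same threshold appears when the entire distribution is given as a list.

**Cropping.** Below $\sqrt2$, slack does not help to approximate the clique.

**Theorem 4.** *Fix $1\le c<\sqrt2$.*

*(a) $\mathrm{Gap}_c$ is NP-hard for $\mathrm{Crop}_2$. It is also NP-hard for augmentations consisting of the identity and one linear map.*

*(b) For every $\rho\ge1$ there is a fixed $b$ such that, for $\mathrm{Crop}_b$, it is NP-hard to find a sublist of diameter at most $c\delta$ with at least $\omega(\delta)/\rho$ members.*

*(c) Assume UGC. For every $1\le\rho<2$ there is a fixed $b$ such that, for $\mathrm{Crop}_b$, it is NP-hard under randomized reductions to find a sublist of diameter at most $c\delta$ that omits at most $\rho(N-\omega(\delta))$ samples.*

Consider the best approximation ratio for the error term $1-\hat\sigma$ that is achievable for every fixed number of views. Under UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it equals 2 for all $1\le c<\sqrt2$, where the procedure of Huang et al. attains it. It drops to 1 for all $c>\sqrt2$.

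**No Augmentation.** With the identity alone, we recover the problem of Afshani and Hatami.

**Theorem 5.** *Let $A=\{\mathrm{id}\}$.*

*(a) Assuming UGC, $\mathrm{Gap}_c$ is NP-hard for every $1\le c<\sqrt2$.*

*(b) Unconditionally, $\mathrm{Gap}_c$ is NP-hard for $1\le c<\sqrt{3/2}$. For these $c$ and any $1\le\rho<17/16$, it is NP-hard to find a sublist of diameter at most $c\delta$ with at least $\omega(\delta)/\rho$ members.*

**Masking.** Logarithmically many views already defeat every finite slack.

**Theorem 6.** *For every $c\ge1$, $\mathrm{Gap}_c$ is NP-hard for $\mathrm{Mask}_D$ with $D=O(\log N)$.*

Consequently, the factor $N^{2^{O(m\log m)}}$ in our running time cannot be reduced to $N^{2^{o(m)}}$ unless every problem in NP can be solved in time $2^{n^{o(1)}}$ on inputs of length $n$.

**Scope.** The endpoint $c=\sqrt2$ and the factor $\log m$ remain open. For one view, hardness between $\sqrt{3/2}$ and $\sqrt2$ is conditional. Our lower bounds are worst-case statements about the $(\sigma,\delta)$-measure. They do not contradict its observed correlation with accuracy on CIFAR, and they do not prevent estimating a given classifier's error on held-out labels.

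# Appendix

## A Proofs for Section 3

We first record two standard facts about enclosing balls.

**Lemma A.1.** *(a) If the smallest ball enclosing a nonempty finite set $W$ has center $o$ and radius $r$, then for every $y$,*
$$\max_{w\in W}\|y-w\|^2\ge\|y-o\|^2+r^2.$$

*(b) Let $o_s,r_s$ be the center and radius of the smallest ball enclosing $w_1,\dots,w_s$. If $\|w_{s+1}-o_s\|>r_s+\varepsilon\delta$ for all $s<J$, and $r_J\le\delta$, then $J\le\lceil4/\varepsilon^2\rceil$.*

*Proof.* (a) The center is a convex combination of the points of $W$ at distance exactly $r$, since otherwise a small move toward their convex hull would shrink the ball. Averaging $\|y-w\|^2$ with these weights gives $\|y-o\|^2+r^2$.

(b) Put $a=\|o_{s+1}-o_s\|$ and $a'=r_{s+1}-r_s\ge0$. The triangle inequality gives $a+a'>\varepsilon\delta$. Part (a) gives $r_{s+1}^2-r_s^2\ge a^2$, and clearly $r_{s+1}^2-r_s^2\ge a'^2$. Each step therefore increases the squared radius by more than $\varepsilon^2\delta^2/4$. If $J\ge2$, then $\delta^2>(J-1)\varepsilon^2\delta^2/4$, which forces $\delta>0$ and $J-1<4/\varepsilon^2$. ∎

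### Proof of Theorem 1

*Construction.* Let $H=m\lceil4/\varepsilon^2\rceil+1$. Take the complete rooted tree of depth $H$ in which the children of each internal node are indexed by $(i,j)\in[m]^2$. It has
$$\kappa\le(H+1)m^{2H}=(2m)^{O(m/\varepsilon^2)}$$
nodes. We regard $\lambda$ as a labelling of the nodes by points or by $\bot$.

Call a node *active* if none of its proper ancestors is labelled $\bot$. Each active node carries lists $W_1,\dots,W_m$, all empty at the root. When we pass from a node labelled $z$ to its child $(i,j)$, we append $z^i$ to $W_j$.

For each nonempty $W_j$, let $o_j,r_j$ describe its smallest enclosing ball. Call an active node $v$ *feasible* if all these radii are at most $\delta$. Define
$$U(v)=\{x:\ \|x^i-o_j\|\le r_j+\varepsilon\delta\text{ for some }i\text{ and some nonempty }W_j\}.$$
The labelling is *valid* if $z\notin U(v)$ whenever a feasible node $v$ has a label $z\ne\bot$.

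For invalid $\lambda$, set $\mathcal C(\lambda)=\varnothing$. For valid $\lambda$, let $\mathcal C(\lambda)$ consist of all $x$ such that

- (C1) $d_A(x,z)\le\delta$ for every label $z\ne\bot$;
- (C2) $x\in U(v)$ for every feasible node $v$ labelled $\bot$.

Enclosing balls depend continuously on their points, so these conditions are Borel. For fixed $m$ and $\varepsilon$, they involve boundedly many balls, each determined by boundedly many points. For rational input, the centers and squared radii are rational and can be found by linear algebra over all subsets of those points. Each comparison involves at most three square roots. Membership is therefore decidable in polynomial time.

*Covering.* Let $\operatorname{diam}_A(S)\le\delta$, and label the tree from the root down. At a feasible node $v$ with $S\not\subseteq U(v)$, choose a label in $S\setminus U(v)$. Label every other node $\bot$. This labelling is valid, and every point of $S$ satisfies (C1) and (C2).

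*Depth.* Let $\lambda$ be any valid labelling. Radii do not decrease along a path, so all ancestors of a feasible node are feasible. By validity, every nonempty list at a feasible node satisfies the hypotheses of Lemma A.1(b). The depth of a node is the total length of its lists. Hence every feasible node has depth at most $H-1$.

*Diameter.* Let $x,y\in\mathcal C(\lambda)$. We walk down from the root, maintaining
$$\|w-y^j\|\le\delta\qquad\text{for all }j\text{ and all }w\in W_j.\tag{1}$$
An active node satisfying (1) is feasible, so it has children. If its label is $z\ne\bot$, then (C1) for $y$ gives $(i,j)$ with $\|z^i-y^j\|\le\delta$. Moving to the child $(i,j)$ preserves (1).

By the depth bound, the walk reaches a feasible node $v$ labelled $\bot$. Condition (C2) for $x$ gives $i,j$ with $\|x^i-o_j\|\le r_j+\varepsilon\delta$. Lemma A.1(a) and (1) give $\|y^j-o_j\|^2\le\delta^2-r_j^2$. Therefore
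$$d_A(x,y)\le r_j+\sqrt{\delta^2-r_j^2}+\varepsilon\delta\le(\sqrt2+\varepsilon)\delta.\qquad∎$$

### Proof of Theorem 2

Let $t=\Delta_N-\kappa/N$, so that $(N+1)^\kappa e^{-2Nt^2}=\zeta/2$. Fix an index pattern in $([N]\cup\{\bot\})^\kappa$ and condition on the at most $\kappa$ samples it names. Its container $\mathcal C$ is now fixed, and the other samples remain independent with law $P$.

By Hoeffding's inequality, the empirical mass of $\mathcal C$ exceeds $P(\mathcal C)+\kappa/N+t$ with probability at most $e^{-2Nt^2}$. A union bound gives $\tilde\sigma\le P(\hat{\mathcal C})+\Delta_N$ with probability at least $1-\zeta/2$.

Next, fix a Borel set $S$ with $\operatorname{diam}_A(S)\le\delta$ and $P(S)\ge\sigma_P(\delta)-\kappa/N$. With probability at least $1-\zeta/2$, its empirical mass is at least $P(S)-t$. On this event, $\hat\sigma(\delta)\ge\sigma_P(\delta)-\Delta_N$. The other two inequalities follow from Definition 2. ∎

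### Proof of Corollary 3.1

We have $\hat\sigma(\delta)=1$ with probability at least $1-\binom N2N^{-2}>1/2$. This event intersects the event of Theorem 2 for $\zeta=1/2$, so $1\le\sigma_P(c\delta)+\Delta_N$. ∎

### Proof of Lemma 3.2

(a) Divide $[0,1]^n$ into $\lceil\sqrt nM/(\varepsilon\delta)\rceil^n$ equal cubes. Let $A'$ consist of the discrete transformations and the maps $A_\theta$ at the cube centers. Every view is within $\varepsilon\delta/2$ of a view under $A'$, so
$$d_A\le d_{A'}\le d_A+\varepsilon\delta.$$
Apply Theorem 1 to $A'$ at scale $(1+\varepsilon)\delta$.

(b) Here $d_A(x,y)=\min_{g\in A}\|x-gy\|$ is a continuous pseudometric. Take $\mathcal C(z)=\{x:d_A(x,z)\le\delta\}$ and $\mathcal C(\bot)=\varnothing$. ∎

## B Proofs for Section 4

### Proof of Lemma 4.1

Draw $R=10N^2$ independent points $y_1,\dots,y_R$ from $P$, and let $Q$ be their empirical distribution. Then $\sigma_Q(\delta)=1$ except with probability at most
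$$\binom R2\beta_P(\delta)\le50N^4\beta_P(\delta)<\frac1{20}.$$
Run the test on $y_{I_1},\dots,y_{I_N}$, with independent uniform indices. It accepts with probability at least $\frac{19}{20}\cdot\frac23$.

The indices are distinct except with probability at most $N^2/(2R)=1/20$. Conditionally on being distinct, the input has law $P^N$. Hence the acceptance probability under $P$ is at least $\frac{19}{30}-\frac1{20}>\frac12$. ∎

The examples need two further lemmas. Write $d_H$ for Hamming distance.

**Lemma B.1.** *Let $\gamma\in(0,1/2)$. Under the uniform measure on $\{\pm1\}^p$, two independent points have $d_H>(\frac12+\gamma)p$ with probability at most $e^{-2\gamma^2p}$. Every set $S$ of Hamming diameter at most $(1-\gamma)p$ has measure at most $e^{-\gamma^2p/2}$.*

*Proof.* The first claim is Hoeffding's inequality. For the second, assume that $S$ is nonempty. The 1-Lipschitz function $g=d_H(\cdot,S)$ vanishes on $S$ and is at least $\gamma p$ on $-S$. So either $g\le\mathbb Eg-\gamma p/2$ on $S$, or $g\ge\mathbb Eg+\gamma p/2$ on $-S$. The two sets have equal measure, and the bounded differences inequality gives the claim. ∎

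**Lemma B.2.** *For integers $p,T\ge3$, there are a compact group $A$ of linear isometries of $\mathbb R^{Tp^2}$ and points $X(u)$, indexed by unit vectors $u\in\mathbb R^p$, such that*
$$\Big(1-\frac{\pi^2}{4T}\Big)\frac{2\theta^2}T\le d_A(X(u),X(v))^2\le\frac{2\theta^2}T,\qquad\theta=\arccos\langle u,v\rangle.$$

*Proof.* Identify the space with $T$-tuples of $p\times p$ matrices under the Frobenius norm. Let $A$ consist of the maps
$$(R_t)_{t=1}^T\mapsto(g_{t-1}R_tg_t^{-1})_{t=1}^T,\qquad g_t\in SO(p),\quad g_0=I,\quad g_Te_1=e_1.$$
On $SO(p)^T$, the map $h(R_1,\dots,R_T)=R_1\cdots R_Te_1$ is invariant. Conversely, if $h(R)=h(R')$, then $g_t=(R'_1\cdots R'_t)^{-1}R_1\cdots R_t$ carries $R$ to $R'$. The orbits in $SO(p)^T$ are thus the fibers of $h$. Choose $X(u)\in h^{-1}(u)$.

For the upper bound, take $B\in SO(p)$ with $Be_1=u$. Let $Q$ be a planar rotation through $\theta/T$ whose $T$-th power sends $u$ to $v$. The tuples $(I,\dots,I,B)$ and $(Q,\dots,Q,QB)$ lie in the two fibers. Their squared distance is $8T\sin^2(\theta/(2T))\le2\theta^2/T$.

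For the lower bound, take a closest pair $R,R'$ in the two fibers. Let $\phi_t\in[0,\pi]$ be the largest rotation angle of $R_t^{-1}R_t'$. Replacing $R_t$ by $R'_t$ moves $h$ through an angle of at most $\phi_t$, so $\theta\le\sum_t\phi_t$. Moreover,
$$\sum_t8\sin^2(\phi_t/2)\le\|R-R'\|^2\le2\pi^2/T.$$
In particular, $\cos^2(\phi_t/2)\ge1-\pi^2/(4T)$ for each $t$. Using $\sin a\ge a\cos a$ on $[0,\pi/2]$ and then Cauchy–Schwarz,
$$\|R-R'\|^2\ge2\Big(1-\frac{\pi^2}{4T}\Big)\sum_t\phi_t^2\ge\Big(1-\frac{\pi^2}{4T}\Big)\frac{2\theta^2}T.\qquad∎$$

### Proof of Theorem 3

(a) Let $P$ be uniform on $\{\pm1\}^D$, where $\|x-y\|^2=4d_H(x,y)$, and put $\delta^2=4(\frac12+\gamma)D$. Since $c^2/2=1-3\gamma$ and $c^2<2$, we have $c^2\delta^2\le4(1-\gamma)D$. Lemma B.1 gives $\beta_P(\delta)\le e^{-2\gamma^2D}$ and $\sigma_P(c\delta)\le e^{-\gamma^2D/2}$. Apply Lemma 4.1.

(b) Since $c<2$, we can choose a small $\gamma>0$ and a large $T$ with
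$$c\arccos(-2\gamma)\le\sqrt{1-\pi^2/(4T)}\,\arccos(2\gamma-1).$$
Let $P$ be the law of $X(u/\sqrt p)$ for uniform $u\in\{\pm1\}^p$, and put $\delta=\sqrt{2/T}\arccos(-2\gamma)$. By Lemma B.2, Hamming distance at most $(\frac12+\gamma)p$ gives augmented distance at most $\delta$. Hamming distance greater than $(1-\gamma)p$ gives augmented distance greater than $c\delta$. Apply Lemmas B.1 and 4.1.

(c) Let $P$ be uniform on $\{1,\dots,q\}^D$, and put $\delta=1/(2c)$. Two points with positive integer coordinates have augmented distance 0 if they agree in some coordinate, and at least 1 otherwise. Hence $\beta_P(\delta)=(1-1/q)^D\le e^{-D/q}$.

Adding multiples of $(1,\dots,1)$ modulo $q$ partitions the support into groups of $q$ points that pairwise disagree in every coordinate. A set of diameter at most $c\delta$ contains at most one point from each group, so $\sigma_P(c\delta)\le1/q$. Apply Lemma 4.1. ∎

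## C Proofs for Section 5

We use the following published results.

- **(H1)** Maximum cut is NP-hard, as is maximum independent set in graphs of maximum degree 3 (Garey et al., 1976). Maximum cut is NP-hard to approximate within any factor below $17/16$ (Håstad, 2001).
- **(H2)** For every $\rho\ge1$ there is a $\Delta$ such that maximum independent set is NP-hard to approximate within $\rho$ in graphs of maximum degree $\Delta$ (Alon et al., 1995).
- **(H3)** Under UGC, for every $\rho<2$ there is a $\Delta$ such that minimum vertex cover is NP-hard, under randomized reductions, to approximate within $\rho$ in graphs of maximum degree $\Delta$ (Austrin et al., 2011).
- **(H4)** Let $\operatorname{uncut}(G)=|E|-\operatorname{maxcut}(G)$. Under UGC, for every constant $C$, it is NP-hard to distinguish $\operatorname{uncut}(G)\le k$ from $\operatorname{uncut}(G)>Ck$, given a loopless multigraph $G$ and an integer $k$. This follows from the $1-\eta$ versus $1-\Omega(\sqrt\eta)$ gap for maximum cut (Khot et al., 2007).

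Call two arcs of a digraph *consecutive* if the head of one is the tail of the other. A set of arcs has no consecutive pair exactly when it lies in a directed cut, that is, when all its arcs go from some vertex set $Z$ to the complement of $Z$.

### C.1 Cropping

All patches below have the form $2h+\nu$. The *hub* $h$ is a standard basis vector, and $\nu$ is a signed standard basis vector in a separate block of coordinates. Two patches *match* if they have the same hub and their vectors $\nu$ are not opposite.

**Lemma C.1.** *Let $x,y$ each consist of $b\ge2$ such patches, and let $A=\mathrm{Crop}_b$. If a patch of $x$ matches a patch of $y$, then $d_A(x,y)\le\sqrt2$. Otherwise $d_A(x,y)\ge2$.*

*Proof.* Matching patches are at distance $0$ or $\sqrt2$, and all other pairs of patches are at distance at least 2. Two cropped views are exactly as far apart as their patches. Two uncropped images are at least as far apart as their first patches. An uncropped image differs from any cropped view by a vector of norm $\sqrt5$ in the second patch. ∎

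**Proof of Theorem 4(a).** Let $G=(V,E)$ be an instance of maximum cut. For each ordered pair $(u,v)$ of adjacent vertices, create a directed path $u\to a\to a'\to v$ with new vertices $a,a'$. Give the original vertices color 0, each $a$ color 1, and each $a'$ color 2. Every arc increases the color $\chi$ by 1 modulo 3.

For each arc $(s,t)$, create the sample
$$\big(2h_{\chi(s)}+e_s,\ 2h_{\chi(t)}-e_t\big).$$
If two arcs have tails of the same color, then they are not consecutive and their first patches match. Otherwise their samples share exactly one hub, which occurs at the head of one arc and the tail of the other. Those patches fail to match exactly when this head and tail coincide.

By Lemma C.1, for every $\delta'\in[\sqrt2,2)$, the number $\omega(\delta')$ is the size of a largest directed cut. Fix the sides of the original vertices. The best contribution of the path from $u$ to $v$ is 2 if $u\in Z$ and $v\notin Z$, and it is 1 otherwise. Therefore
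$$\omega(\delta')=2|E|+\operatorname{maxcut}(G).$$
Taking $\delta=\sqrt2$ and using (H1) proves the first claim.

For the second claim, choose a rational $\eta>0$ and a rational $\delta^2$ with $\sqrt2+5\eta\le\delta$ and $c\delta<2-5\eta$. Replace each sample $(\xi_1,\xi_2)$ by $(\xi_1,\eta\xi_2)$, and use the identity together with $(y_1,y_2)\mapsto(y_2/\eta,0)$. The two views are within $\sqrt5\eta$ of $(\xi_1,0)$ and $(\xi_2,0)$. Samples with matching patches are now at distance at most $\delta$, and all other pairs are at distance greater than $c\delta$. The same reduction applies. ∎

**Proof of Theorem 4(b) and (c).** Let $G$ have maximum degree $\Delta\ge1$, and put $b=\Delta^2+1$. Greedily color its vertices with $b$ colors so that distinct vertices at distance at most 2 have different colors. Each vertex then has at most one neighbor of each color.

Introduce a hub $h_{ij}=h_{ji}$ for each unordered pair of colors, including $i=j$. In the second block of coordinates, introduce a basis vector for each vertex and each edge. A vertex $v$ of color $i$ becomes the sample whose $j$-th patch is $2h_{ij}+\nu_{v,j}$. If $v$ has a neighbor $w$ of color $j$, set $\nu_{v,j}=\pm e_{vw}$, using opposite signs at the two ends of the edge. Otherwise set $\nu_{v,j}=e_v$.

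Vertices of different colors $i,j$ share only the hub $h_{ij}$, and their patches there fail to match exactly when they are adjacent. Vertices of the same color $i$ are nonadjacent and match at $h_{ii}$.

By Lemma C.1, for every $\delta'\in[\sqrt2,2)$, the sublists of diameter at most $\delta'$ are exactly the independent sets of $G$. Their complements are the vertex covers. Take $\delta=\sqrt2$ and apply (H2) and (H3). ∎

### C.2 No Augmentation

**Proof of Theorem 5(a).** Put $\delta=\sqrt2$, and choose a small $\alpha>0$ with $2\cos(\alpha/2)>c\delta$. Choose rational points $(a_j,b_j)$, $0\le j\le T$, along the unit quarter circle from $(1,0)$ to $(0,1)$, with successive points at angle at most $\alpha$. The integer $T$ depends only on $c$.

Take an instance $(G,k)$ of (H4) with $C=T+1$, and orient its edges arbitrarily. For each edge $(u,v)$, create the $2(T+1)$ samples
$$\pm q_j,\qquad q_j=a_je_u-b_je_v,\qquad0\le j\le T.$$
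Set $s=(T+1)(|E|-k)$.

Suppose that signs $\tau_v\in\{\pm1\}$ cut all but at most $k$ edges. For every cut edge $(u,v)$, select the samples
$$\tau_uq_j=a_j\tau_ue_u+b_j\tau_ve_v,\qquad0\le j\le T.$$
All selected samples are unit vectors in one orthant. Their pairwise distances are at most $\sqrt2$, so $\omega(\delta)\ge s$.

Conversely, let $S$ be a sublist of diameter at most $c\delta<2$. It contains no antipodal pair, so it has at most $T+1$ samples from each edge. Call an edge *full* if it contributes exactly $T+1$. For a full edge, $S$ contains one of $\pm q_j$ for every $j$. Since
$$\|q_j+q_{j+1}\|\ge2\cos(\alpha/2)>c\delta,$$
the sign is the same for all $j$. In particular, $S$ contains either $e_u$ and $-e_v$, or $-e_u$ and $e_v$.

Set $\tau_v=1$ if the vector $e_v$ occurs in $S$, and $\tau_v=-1$ otherwise. Because $S$ has no antipodal pair, these signs cut every full edge. At least $\operatorname{uncut}(G)$ edges are therefore not full, and
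$$|S|\le(T+1)|E|-\operatorname{uncut}(G).$$
If $\operatorname{uncut}(G)>(T+1)k$, this gives $\omega(c\delta)<s$. ∎

**Proof of Theorem 5(b).** Replace each edge of $G$ by two opposite arcs, and represent the arc $(u,v)$ by $e_u-e_v$. Consecutive arcs have inner product at most $-1$, and hence distance at least $\sqrt6$. All other pairs have nonnegative inner product, and hence distance at most 2. Thus $\omega(\delta')=\operatorname{maxcut}(G)$ for every $\delta'\in[2,\sqrt6)$. Take $\delta=2$ and apply (H1). ∎

### C.3 Masking

**Proof of Theorem 6.** Let $G$ have vertex set $[N]$ and maximum degree 3. Following Alon (1986), we cover its nonadjacent pairs by $O(\log N)$ independent sets.

Mark each vertex independently with probability $1/2$, and keep the marked vertices that have no marked neighbor. The resulting set is independent and contains any given nonadjacent pair with probability at least $2^{-8}$. Each such event depends on at most eight coins. The method of conditional expectations therefore finds, in polynomial time, an independent set covering at least a $2^{-8}$ fraction of the pairs not yet covered. Repeating gives a cover $I_1,\dots,I_D$ with $D=O(\log N)$, and we may assume $D\ge2$.

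Represent vertex $v$ by the point whose $i$-th coordinate is 1 if $v\in I_i$, and $v+1$ otherwise. The points of two distinct vertices agree in some coordinate exactly when the vertices are nonadjacent. Under $\mathrm{Mask}_D$, their augmented distance is 0 in that case and at least 1 otherwise.

For any rational $\delta$ with $0<\delta<1/c$, both $\omega(\delta)$ and $\omega(c\delta)$ equal the independence number of $G$. Apply (H1). ∎
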